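\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\bits}{\{0,1\}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\one}{\mathbf 1}
\newcommand{\distH}{d_{\mathrm H}}
\newcommand{\eps}{\varepsilon}

\title{Local Verification with Hidden Test Selection:\\
Tradeoffs between Secret Information and Proof Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider verifying single bits of a target $M\in\bits^K$ from a proof $X$ of length $P$. The local tests are selected by a public variable $S$ and by a variable $W$ that is hidden from the adversary who corrupts the proof. Both may depend on the target. A test makes $q$ adaptive queries. It accepts a true claim with probability at least $\alpha$, and a false claim with probability at most $\beta<\alpha$ after up to $t$ symbols are changed. Put $w=I(M,X;W\mid S)$.

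Fix the alphabet, $q,\alpha,\beta$, and $\gamma<1$. For uniform $M$, the conditions $I(M;S)\le\gamma K$ and $w=o(K)$ imply
\[
 P=\Omega\bigl(K\min\{t,K/w\}^{1/\ell}\bigr),
\]
where $\ell\le1+(q-1)/(1-\beta/\alpha)$ is an integer defined by a covering problem on a path. The bound extends to symbols of $K^{o(1)}$ bits and $w\le K^{1-\Omega(1)}$, with a loss of $K^{o(1)}$. For such symbols we give constructions with the same exponent, provided $\beta/\alpha$ avoids a discrete set of critical values. For example, if $0<\beta/\alpha<1/q$ and $0<\theta<1$, then with $K^\theta$ bits of hidden information and unrestricted corruption the optimal length is $K^{1+(1-\theta)/q+o(1)}$.

Li's information--proof-length tradeoff treats nonadaptive, perfectly complete tests with no hidden selection, over a fixed alphabet and at a constant relative radius. For $q\ge2$ our bound has a larger exponent in that setting, and it still does when $\sqrt K$ bits of information are hidden. We also treat average-case soundness, and we prove $P=2^{\Omega(K)}$ in Li's setting for binary proofs, two queries, and every fixed $\beta<1$.
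\end{abstract}

\section{Introduction}

\subsection{Information hidden in test selection}

A verifier whose tests were chosen with knowledge of the target needs less help from the proof. Li~\cite{Li} measured this effect by the mutual information between a uniform target $M\in\bits^K$ and the selection $S$. Suppose that the tests are nonadaptive, read $q$ symbols from a fixed alphabet, and always accept true claims. Suppose also that they reject false claims with probability $\sigma$ when a constant fraction of the proof is corrupted. By \cite[Theorem~4.4]{Li}, if $I(M;S)\le\gamma K$ for a fixed $\gamma<1$, then
\begin{equation}\label{eq:Li}
 P=\Omega\bigl((K/\log^2K)^{1+1/\lceil(2q+1)/\sigma\rceil}\bigr).
\end{equation}

That theorem requires soundness for each value of $S$, so the adversary in effect knows the selection. It therefore excludes a standard use of target-dependent state, the secret fingerprint. It also has the same exponent for every $\gamma<1$. We add a hidden selection $W$ and require soundness only on average over $W$. The exponent then varies continuously with the \emph{hidden information}
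\[
 w=I(M,X;W\mid S),
\]
where $X$ is the proof. If $X$ is a function of $M$, then $w=I(M;W\mid S)$. Secret coins that are independent of the target and proof cost nothing.

The proof of~\eqref{eq:Li} fixes the selection and extracts a relaxed locally decodable code (RLDC). This step is unavailable for hidden tests. Fixing $W$ can destroy soundness, while averaging over $W$ leaves a verifier that depends on the target. We argue directly instead. An adversary observes a sparse sample of the proof and some independent copies of $W$. It draws a second target from the resulting posterior and plants the frequently read symbols of that target's proof. This attack succeeds unless the observation nearly determines the bit in question.

\subsection{Main results}

Let $\alpha$ and $\beta$ be the completeness and the soundness error, and put $\sigma=1-\beta/\alpha$. Section~\ref{sec:model} defines an integer $\ell=\ell(q,\sigma)$ with $q\le\ell\le1+\lfloor(q-1)/\sigma\rfloor$. Theorem~\ref{thm:main} concerns a uniform target, adaptive tests, any alphabet size $A$, and any number $t\ge1$ of corrupted symbols. For a constant $c=c(q,\alpha,\beta,\gamma)>0$, it shows that $I(M;S)\le\gamma K$ and $w\le cK/\log A$ force
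\begin{equation}\label{eq:main}
 P\ge\frac{cK}{\log^2A}\,
 \min\Bigl\{t,\frac{K}{w\log A}\Bigr\}^{1/\ell}.
\end{equation}
Theorem~\ref{thm:upper} attains each term of the minimum up to a factor $K^{o(1)}$. It uses symbols of $K^{o(1)}$ bits and requires $\sigma$ to avoid a discrete set of critical values.

For a numerical comparison, take a fixed alphabet, a constant relative radius, $q=2$, $\alpha=1$, and $\beta=1/3$. The exponent of $K$ in~\eqref{eq:Li} is $9/8$. The exponent given by~\eqref{eq:main} is $2$ for $w=0$, $3/2$ for bounded $w$, and $5/4$ for $w=\sqrt K$.

The inequality behind~\eqref{eq:main} also allows $q$ to grow. For fixed $A,\alpha,\beta,\gamma$, proofs of length $K(\log K)^{O(1)}$ need $\Omega(\log\min\{t,K/w\}/\log\log K)$ adaptive queries (Corollary~\ref{cor:near}). If soundness holds only on average over targets and coordinates, and $\beta<\alpha(1-\gamma)$, then~\eqref{eq:main} holds with $\sigma$ replaced by $1-\beta/(\alpha(1-\gamma))$ (Theorem~\ref{thm:average}). Li~\cite[Section~8.3]{Li} asked about this average-case setting. Finally, for binary proofs and $q=2$, Theorem~\ref{thm:binary} replaces~\eqref{eq:Li} by $P=2^{\Omega(K)}$.

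\subsection{Relation to prior work}

RLDCs are due to Ben-Sasson et al.~\cite{BGHSV}. General lower bounds for them~\cite{GL,DGL,GGS1} separate the frequently queried positions from the others and sample the latter, as Fischer, Lachish, and Vasudev~\cite{FLV} did for testers. Bound~\eqref{eq:Li} rests on the theorem of Goldberg, Gur, and Saraogi~\cite{GGS1}. The same authors have since treated adaptive decoders with two-sided error~\cite{GGS2}. For binary codes with error $1/3$ and constant radius, they obtain length $\Omega_\eps(q^{-2}(K/\log K)^{1+1/((2+\eps)q)})$. Such a code is an instance of our model with $w=0$ and $\sigma=1/2$, for which~\eqref{eq:main} gives $\Omega(K^{1+1/(2q-2)})$ when $q\ge2$ is fixed. In all of these works the decoder is independent of the message. Our main contribution is the dependence on $w$, which we have not found in the literature.

Secret state is central to memory checking. Naor and Rothblum~\cite{NR} prove that the product of state size and query complexity is $\Omega(K)$ against an unbounded adversary who watches repeated verifications. Boyle, Komargodski, and Vafa~\cite{BKV} prove a nearly logarithmic query bound for checkers that support writes. Our adversary watches no verification, and there are no writes. Constant state and constant locality are then compatible, and the question is how long the proof must be.

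Several of our tools have earlier sources. Lemma~\ref{lem:threshold} refines the count of good boundaries in~\cite{GGS1}, and the coordinatewise use of Fano's inequality appears in~\cite{GGS2}. Lemma~\ref{lem:stable} adapts the pinning argument of Montanari~\cite{Montanari} and Raghavendra and Tan~\cite{RT}. Finding frequent queries by simulation and resampling a consistent view are ideas from~\cite{IR,NR}. The constructions combine the nested blocks of~\cite{BGHSV} with a chain of polynomial checks as in sum-check~\cite{LFKN}. Checking a line against a secret evaluation of a low-degree extension is used in~\cite{Raz,CCMTV}.

Like the two-query RLDC bound of Block et al.~\cite{Block}, Theorem~\ref{thm:binary} reduces to the theorem of Kerenidis and de Wolf~\cite{KdW}. Li~\cite[Corollary~4.5]{Li} derives from~\cite{Block} the case of one query and $\beta<1/2$. Our reduction uses random walks on an implication graph, which Yoshida~\cite{Yoshida} also uses for testing 2SAT.

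\subsection{Organization}

Section~\ref{sec:model} defines the model and $\ell$. Section~\ref{sec:sampling} proves a sampling theorem for hidden tests, and Section~\ref{sec:tradeoff} deduces the tradeoff. Section~\ref{sec:near} covers near-linear proofs and average-case soundness. The constructions are in Section~\ref{sec:upper}, the binary bound is in Section~\ref{sec:binary}, and Section~\ref{sec:scope} discusses the limits of the results.

\section{Model and covering parameter}\label{sec:model}

We write $\log$ for $\log_2$, measure information in bits, and let $\distH$ count differing positions. The binary entropy function is $h_2$, and $K/0=\infty$.

\subsection{Public and hidden test selection}

Let $|\Sigma|=A\ge2$. A \emph{scheme} has jointly distributed discrete random variables $M\in\bits^K$, $X\in\Sigma^P$, $S$, and $W$. For each coordinate $i\in[K]$ and claim $b\in\bits$, it has a randomized branch $V_{i,b}^{S,W}$ that makes at most $q\ge1$ adaptive queries to a word in $\Sigma^P$.

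For $(m,x,s)\in\supp(M,X,S)$, let $\Pr_{m,x,s}$ denote probability over the branch's coins and over $W$, conditioned on $(M,X,S)=(m,x,s)$. Let $0\le\beta<\alpha\le1$, and let $1\le t\le P$ be the \emph{radius}. For every such triple and every $i$, we require
\begin{align}
 \Pr_{m,x,s}\bigl[V_{i,m_i}^{s,W}(x)=1\bigr]&\ge\alpha,\label{eq:complete}\\
 \beta_i(m,x,s):=\max_{z:\,\distH(z,x)\le t}\
 \Pr_{m,x,s}\bigl[V_{i,1-m_i}^{s,W}(z)=1\bigr]&\le\beta.\label{eq:sound}
\end{align}
Thus the corruption may depend on $m,x,s$, and $i$, but not on $W$. We use the notation
\[
 h=H(M\mid S),\qquad w=I(M,X;W\mid S),\qquad \sigma=1-\beta/\alpha .
\]

\emph{Li's model} is the case in which $W$ is constant, $X$ is a function of $M$, $\alpha=1$, and $t=\rho P$ for a fixed $0<\rho<1$. There $(X,S)$ determines $M$, so $P\log A\ge h$. Our requirement $t\ge1$ is therefore automatic once $h\ge\rho^{-1}\log A$.

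\subsection{Covering a path}

For $L\ge1$, define
\[
 \phi_q(L)=\max_{O}\ \min_{j\in[L]}\ \Pr\bigl[\{j,j+1\}\subseteq O\bigr],
\]
where $O$ ranges over random subsets of $[L+1]$ with at most $q$ elements. This is the value of a finite linear program. Put $\phi_q(0)=1$ and
\[
 \ell=\ell(q,\sigma)=\min\{L\ge1:\phi_q(L)<\sigma\}.
\]
We have $\phi_q(L)=1$ for $L<q$. Since $q$ vertices of a path span at most $q-1$ edges, $\phi_q(L)\le(q-1)/L$ for $L\ge1$. Hence
\begin{equation}\label{eq:ell}
 q\le\ell\le1+\lfloor(q-1)/\sigma\rfloor .
\end{equation}
Call $\sigma$ \emph{critical} if $\phi_q(\ell-1)=\sigma$. For fixed $q$, critical values can accumulate only at $0$. If $1-1/q<\sigma<1$, then $\ell=q$ and $\sigma$ is not critical.

The lower bound uses the dual program. Consider a multiset of at most $q$ \emph{levels} from $[L+1]$ and a threshold $j\in[L]$. The \emph{anchor} $a$ of $j$ is the largest level in the multiset that is at most $j$, or $0$ if there is none. Let $l_1\le l_2\le\cdots$ be the levels greater than $j$. Call $j$ \emph{good} if $l_r>a+r$ for every $r$.

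\begin{lemma}[Good thresholds]\label{lem:threshold}
There is a random $J\in[L]$ that, for each such multiset, is good with probability at least $1-\phi_q(L)$.
\end{lemma}

\begin{proof}
By the minimax theorem, choose $J$ so that $\Pr[\{J,J+1\}\subseteq O]\le\phi_q(L)$ for every fixed $O$ of size at most $q$. Call an interval of $[L+1]$ \emph{full} if it contains at least as many levels, with multiplicity, as integers. Let $O$ be the set of left endpoints of nonempty full intervals. Repeatedly choosing a full interval that starts at the least uncovered point of $O$ covers $O$ by disjoint full intervals. Thus $|O|\le q$.

Suppose $j$ is not good, so $l_r\le a+r$ for some $r$. Then $[j+1,l_r]$ is full. If $a<j$, then $[j,l_r]$ is also full, and if $a=j$, then $[j,j]$ is full. In both cases $\{j,j+1\}\subseteq O$.
\end{proof}

\section{A sampling theorem for hidden tests}\label{sec:sampling}

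In this section a \emph{test} is a deterministic decision tree of depth at most $q$ on $\Sigma^P$, with output in $\bits$. An \emph{instance} is a pair $(x,\nu)$ consisting of a word and a distribution on tests. Let $\mathcal Y$ and $\mathcal N$ be finite sets of instances such that
\begin{align*}
 \Pr_{V\sim\nu}[V(x)=1]&\ge\alpha&&\text{for }(x,\nu)\in\mathcal Y,\\
 \Pr_{V\sim\nu}[V(z)=1]&\le\beta&&\text{for }(x,\nu)\in\mathcal N\text{ and }\distH(z,x)\le t.
\end{align*}
A \emph{$(p,n)$-sample} of $(x,\nu)$ reveals each position of $x$ independently with probability $\min\{p,1\}$. It also contains $n$ independent tests drawn from $\nu$. The tests are given as trees, without the answers that $x$ would supply.

\begin{theorem}[Sampling with hidden tests]\label{thm:sampling}
For every $g>0$ there is $C=C(g)$ with the following property. Suppose that $L\ge1$, $\alpha(1-\phi_q(L))\ge\beta+g$, and $1\le\kappa\le t^{1/L}$. Put
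\[
 p=\frac{(2L)^C\log A}{\kappa},\qquad
 n=\bigl\lceil(2L)^C\kappa^L\log A\bigr\rceil .
\]
Then some randomized rule distinguishes $\mathcal Y$ from $\mathcal N$ using a $(p,n)$-sample, with error at most $1/3$ on every instance.
\end{theorem}

The proof occupies the rest of the section.

\subsection{The observation}

The hypothesis forces $\phi_q(L)<1$, so $q\le L$. Set $b=\lceil216/g\rceil$ and $k=bL^2$. Choose $C$ so that $(2L)^C\ge16Lk^{2b+4}$ for all $L\ge1$.

If $p\ge1$, the sample contains all of $x$. Compare the fraction of sampled tests that accept $x$ with $(\alpha+\beta)/2$. Since $n\ge3/g^2$, Chebyshev's inequality bounds the error by $1/3$. From now on assume $p<1$, and put
\[
 \lambda=\Bigl\lfloor\frac{\kappa}{2k^{2b}}\Bigr\rfloor,\qquad
 p_0=\frac{2k^4L\log A}{\lambda},\qquad
 n_*=\bigl\lceil2k^3L\kappa^L\log A\bigr\rceil .
\]
Then $\lambda\ge\kappa/(4k^{2b})\ge1$ and $1/\lambda\le p_0\le p/2$.

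There are finitely many instances and finitely many deterministic rules. By the minimax theorem, it suffices to achieve average error $1/3$ under each prior on $\mathcal Y\cup\mathcal N$. Draw $\Theta=(X,\nu)$ from such a prior, and let $B=\one[\Theta\in\mathcal Y]$. Make the following four choices independently of $\Theta$ and of one another.
\begin{itemize}[itemsep=1pt]
\item Choose $u$ uniformly in $[bL]$, and put $n_j=k^{2u}\lambda^j$ for $0\le j\le L$.
\item Choose $N$ uniformly in $\{0,\ldots,n_*-1\}$.
\item Choose $\xi$ uniformly in $[p_0,2p_0]$, and put each position in $R$ independently with probability $\xi$.
\item Choose $J$ as in Lemma~\ref{lem:threshold}.
\end{itemize}
Then draw independent tests $U_1,\ldots,U_{n_L}$, $V_1,\ldots,V_N$, and $V$ from $\nu$. Write $U=(U_1,\ldots,U_{n_L})$, and define
\[
 Z_0=(u,U,N,V_1,\ldots,V_N),\qquad Z=(Z_0,R,X_R).
\]
Note that
\begin{equation}\label{eq:budget}
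 qn_L\le q\,k^{2bL}\lambda^L\le q\,2^{-L}\kappa^L\le\kappa^L\le t .
\end{equation}
In particular $n_L+n_*\le n$. Since also $\xi\le p$, the observation $Z$ can be generated from a $(p,n)$-sample by discarding data. Put
\[
 \Delta=\E\bigl[\Pr[B=1\mid Z]\,\Pr[B=0\mid Z]\bigr].
\]
Guessing the likelier value of $B$ given $Z$ has error at most $2\Delta$. It remains to prove $\Delta\le1/6$.

\subsection{Frequently queried positions}

For $j\in[L]$, let $G_j$ be the set of positions that $U_1,\ldots,U_{n_j}$ read on $X$. Let $D_j$ consist of $B$ and the leaves that these tests reach. Put $G_0=\emptyset$ and $D_0=B$. Given $(u,U)$, the variable $D_j$ determines $G_0\subseteq\cdots\subseteq G_j$ and $X_{G_j}$. Also $|G_j|\le qn_j$, and for each fixed $u$,
\begin{equation}\label{eq:entropy}
 H(D_j\mid U)\le1+qn_j\log A\le2Ln_j\log A.
\end{equation}

The \emph{level} of a position is the least $j$ for which it lies in $G_j$, or $L+1$ if there is none. Let $Q$ be the set of positions that $V$ reads on $X$. Goodness of $J$ refers to the multiset of levels of $Q$. Let $J_0$ be the anchor of $J$, and let $T=Q\setminus G_J$. Thus $Q\setminus T\subseteq G_{J_0}$.

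Put $\mu(v)=\Pr[v\in Q\mid\Theta]$, so that $\sum_v\mu(v)\le q$. Call the outcome \emph{regular} if
\begin{enumerate}[label=(R\arabic*),itemsep=1pt]
\item $\mu(v)\le k/n_j$ for all $j\in[L]$ and $v\in Q\setminus G_j$; and
\item $\mu(v)\le1/(kn_J)$ for all $v\in T$.
\end{enumerate}
Finally, let $\eta_{a,j}(v)=\Pr[v\in G_j\mid Z,D_a]$.

\begin{lemma}[Regular outcomes]\label{lem:regular}
The outcome is regular with probability at least $1-2/b$, and
\[
 \E\Bigl[\one[\text{regular}]\sum_{v\in T}\eta_{J_0,J}(v)\Bigr]\le\frac2b .
\]
\end{lemma}

\begin{proof}
Given $(\Theta,u)$, a position with $\mu(v)>k/n_j$ lies in $Q\setminus G_j$ with probability $\mu(v)(1-\mu(v))^{n_j}\le\mu(v)e^{-k}$. Hence (R1) fails with probability at most $Lqe^{-k}\le1/b$.

If (R1) holds and (R2) fails, then some $v\in Q$ has
\[
 \mu(v)\in\bigl(k^{-2u-1}\lambda^{-J},\,k^{-2u+1}\lambda^{-J}\bigr].
\]
These intervals are disjoint for distinct $u$, and $u$ is independent of $(\Theta,V,J)$. This event therefore has probability at most $q/(bL)\le1/b$.

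Given $(\Theta,Z,J)$, the test $V$ has law $\nu$. Moreover $\sum_v\eta_{a,j}(v)\le qn_j$. The expectation in the statement is thus at most
\[
 \sum_{a=0}^L\E\sum_{v:\,\mu(v)\le1/(kn_J)}\mu(v)\,\eta_{a,J}(v)
 \le\frac{(L+1)q}{k}\le\frac2b.\qedhere
\]
\end{proof}

\subsection{Stability of the posterior}

For a fixed set $F\subseteq[P]$ and $0\le c\le L$, let $\pi_c(F)$ be the posterior probability of the realized value of $D_c$ given $(Z_0,X_F)$. Define $\pi_c^+(F)$ in the same way given $(Z_0,X_F,V)$. Random sets are substituted into these functions after the functions have been defined. Because $R$ is independent of $(\Theta,Z_0,V)$, the quantity $\pi_c(R)$ is the posterior given $Z$.

Put $\Gamma=1+4/b$. Call the outcome \emph{stable} if
\begin{equation}\label{eq:stable}
 \pi_c^+(R\cup T)\le\Gamma\,\pi_c(R)\qquad\text{for }c\in\{0,J_0\}.
\end{equation}

\begin{lemma}[Posterior stability]\label{lem:stable}
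The probability that $J$ is good and the outcome is regular but not stable is at most $24/b$.
\end{lemma}

\begin{proof}
Condition on $u$ throughout. Fix $a\in\{0,\ldots,L\}$ and $c\in\{0,a\}$, and put $H_a=2Ln_a\log A$. Let $\psi(y)=\ln y+1/y-1$, which is nonnegative for $y>0$. Define
\[
 \delta(F,v)=\psi\Bigl(\frac{\pi_c(F\cup\{v\})}{\pi_c(F)}\Bigr),\qquad
 \delta^+(F)=\psi\Bigl(\frac{\pi_c^+(F)}{\pi_c(F)}\Bigr).
\]
For fixed $F$ and $v$, the reciprocal of either ratio has expectation at most one. The expected logarithm of the ratio is a conditional mutual information. Hence
\[
 \E\,\delta(F,v)\le I(D_c;X_v\mid Z_0,X_F),\qquad
 \E\,\delta^+(F)\le I(D_c;V\mid Z_0,X_F).
\]

Let $\Phi(F)=H(D_c\mid Z_0,X_F)$. This set function is nonincreasing and lies in $[0,H_a]$ by~\eqref{eq:entropy}. Differentiating the product measure gives
\[
 -\frac{d}{d\xi}\E[\Phi(R)\mid\xi]
 =\sum_v\E\bigl[\Phi(R\setminus\{v\})-\Phi(R\cup\{v\})\bigm|\xi\bigr]
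 \ge\sum_v\E[\delta(R,v)\mid\xi].
\]
Average this over $\xi\in[p_0,2p_0]$. For $\delta^+$, sum over the $n_*$ values of $N$ and use the chain rule. The results are
\begin{equation}\label{eq:influence}
 \E\sum_v\delta(R,v)\le\frac{H_a}{p_0},\qquad
 \E\,\delta^+(R)\le\frac{H_a}{n_*}.
\end{equation}

Given $\xi$ and a fixed set $F$, the set $R\cup F$ has the law of $R$ conditioned on $F\subseteq R$. Every nonnegative set function $f$ therefore satisfies
\begin{equation}\label{eq:change}
 \E f(R\cup F)\le p_0^{-|F|}\,\E f(R).
\end{equation}

Let $\mathcal E_a$ be the event that $J$ is good, the outcome is regular, and $J_0=a$. List $T$ as $v_1,v_2,\ldots$ by increasing level, breaking ties by position. Neither $\mathcal E_a$ nor this list depends on $R$. On $\mathcal E_a$, the level of $v_r$ exceeds $a+r$. Consequently $|T|\le L-a$, and (R1) gives $\mu(v_r)\le k/n_{a+r}$.

Fix $1\le r\le L-a$. Apply~\eqref{eq:change} with everything except $(\xi,R)$ held fixed, then average over $V$, and then use~\eqref{eq:influence}:
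\begin{align*}
 &\E\bigl[\one[\mathcal E_a,\,|T|\ge r]\;
   \delta(R\cup\{v_1,\ldots,v_{r-1}\},v_r)\bigr]\\
 &\qquad\le p_0^{1-r}\,\E\sum_{v:\,\mu(v)\le k/n_{a+r}}\one[v\in Q]\,\delta(R,v)
 \le\frac{kH_a}{p_0^r\,n_{a+r}}
 =\frac{2kL\log A}{(p_0\lambda)^r}\le k^{-3}.
\end{align*}
Similarly, using $1/p_0\le\lambda$ and~\eqref{eq:budget},
\[
 \E\bigl[\one[\mathcal E_a]\,\delta^+(R\cup T)\bigr]
 \le\frac{\lambda^{L-a}H_a}{n_*}=\frac{2Ln_L\log A}{n_*}\le k^{-3}.
\]

The quotient $\pi_c^+(R\cup T)/\pi_c(R)$ is a product of at most $q+1$ ratios, obtained by revealing $X_{v_1},X_{v_2},\ldots$ and finally $V$. If $y\ge e^{1/k}$, then $\psi(y)\ge1/k+e^{-1/k}-1\ge1/(3k^2)$. By Markov's inequality, the probability that $\mathcal E_a$ holds and a given ratio exceeds $e^{1/k}$ is at most $3/k$. If no ratio exceeds $e^{1/k}$, their product is at most $e^{2/b}\le\Gamma$. A union bound over $a$, $c$, and the ratios gives $6(L+1)(q+1)/k\le24/b$.
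\end{proof}

\subsection{The resampling attack}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:sampling}]
Draw $(\Theta',V')$ from the law of $(\Theta,V)$ given $Z$, conditionally independently of everything else. Let $X'$ and $B'$ be the word and label of $\Theta'$. Then $\Pr[B=1,B'=0]=\Delta$. The instance $\Theta'$ is the one under attack. Define
\[
 Y=X\text{ on }G_J,\qquad Y=X'\text{ outside }G_J.
\]
By~\eqref{eq:budget}, $\distH(Y,X')\le t$. Given $(\Theta,\Theta',Z,J)$, the word $Y$ is fixed and $V'$ has the test distribution of $\Theta'$. Thus
\begin{equation}\label{eq:attack}
 \Pr[B=1,\ B'=0,\ V'(Y)=1]\le\beta\Delta .
\end{equation}

We now bound this probability from below. Let $\mathcal E$ be the event that $B=1$, $V(X)=1$, $J$ is good, and the outcome is regular and stable. The \emph{record} of an outcome is $(Z,J,J_0,D_{J_0},V,T,X_T)$. For each value $e=(z,j,a,d,\tau,F,y)$ that the record takes with positive probability on $\mathcal E$, define
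\[
 \mathcal A_e=\{Z=z,\ J=j,\ D_a=d,\ F\cap G_j=\emptyset\}
 \cap\{V'=\tau,\ X'_F=y,\ B'=0\}.
\]

The pair $(z,d)$ determines $G_a$, the levels of its elements, and the symbols of $X$ there. Together with $(F,y)$, these data determine an accepting path of $\tau$. On $\mathcal A_e$, we have $B=1$, and $V'$ follows this path on $Y$. So $\mathcal A_e$ is contained in the event in~\eqref{eq:attack}.

The events $\mathcal A_e$ are disjoint. Indeed, on $\mathcal A_e$ the set $F$ consists of the positions outside $G_J$ that $V'$ reads on $Y$. The number $a$ is the largest level of the other positions it reads, or $0$ if there are none. The remaining entries of $e$ are then determined by the outcome.

Abbreviate the events $Z=z$, $J=j$, $D_a=d$, $V=\tau$, and $X_F=y$ by their values. Conditional independence gives
\[
 \Pr[\mathcal A_e]=\Pr[z,j]\,\Pr[d\mid z]\,\Pr[\tau,y\mid z]\cdot
 \Pr[F\cap G_j=\emptyset\mid z,d]\cdot\Pr[B=0\mid z,\tau,y].
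\]
For this record, the two inequalities~\eqref{eq:stable} say that
\[
 \Pr[d\mid z,\tau,y]\le\Gamma\Pr[d\mid z],\qquad
 \Pr[B=1\mid z,\tau,y]\le\Gamma\Pr[B=1\mid z].
\]
The first shows that
\[
 \Pr[z,j]\,\Pr[d\mid z]\,\Pr[\tau,y\mid z]
 \ge\Gamma^{-1}\Pr[z,j,d,\tau,y]
 \ge\Gamma^{-1}\Pr[\mathcal E,\ \text{record}=e].
\]
The second shows that $\Pr[B=0\mid z,\tau,y]\ge\Pr[B=0\mid z]-4/b$. For numbers in $[0,1]$ we have $y_1y_2y_3\ge y_3-(1-y_1)-(1-y_2)$. Using $1-\Gamma^{-1}\le4/b$ and a union bound over $F$, we obtain
\[
 \Pr[\mathcal A_e]\ge\Pr[\mathcal E,\ \text{record}=e]
 \Bigl(\Pr[B=0\mid z]-\frac8b-\sum_{v\in F}\Pr[v\in G_j\mid z,d]\Bigr).
\]
Summing over $e$ and applying~\eqref{eq:attack} and Lemma~\ref{lem:regular} yields
\[
 \beta\Delta\ge\E\bigl[\one[\mathcal E]\,\Pr[B=0\mid Z]\bigr]-\frac{10}{b}.
\]

Given $(\Theta,Z)$ with $B=1$, the test $V$ accepts $X$ with probability at least $\alpha$. Given $V$ as well, $J$ is good with probability at least $1-\phi_q(L)$. By Lemmas~\ref{lem:regular} and~\ref{lem:stable}, the last expectation is therefore at least $\alpha(1-\phi_q(L))\Delta-26/b$. Hence $g\Delta\le36/b$, and $\Delta\le1/6$.
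\end{proof}

\section{Hidden information versus proof length}\label{sec:tradeoff}

One copy of $W$ supplies a test for every coordinate. The same samples can therefore be used to estimate the whole target.

\begin{theorem}[Residual entropy bound]\label{thm:entropy}
For every $g>0$ there is $C'=C'(g)$ such that the following holds. Consider a scheme with any target distribution and $h>0$. If $L\ge1$, $\alpha(1-\phi_q(L))\ge\beta+g$, and $1\le\kappa\le t^{1/L}$, then
\begin{equation}\label{eq:general}
 h\le(2L)^{C'}(\log A)\,\log\Bigl(\frac{2K}{h}\Bigr)
 \Bigl(\frac{P\log A}{\kappa}+w\kappa^L\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Take $p$ and $n$ from Theorem~\ref{thm:sampling}. A \emph{batch} reveals each position of $X$ with probability $\min\{p,1\}$ and contains $n$ copies of $W$. All these choices are independent given $(M,X,S)$. Let $\mathcal Z$ consist of $r=\lceil36\ln(4K/h)\rceil$ conditionally independent batches. Mutual information is subadditive over conditionally independent observations, so
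\begin{equation}\label{eq:cost}
 I(M;\mathcal Z\mid S)\le I(M,X;\mathcal Z\mid S)\le r(pP\log A+nw).
\end{equation}

Fix $s$ and $i$. Each $(m,x,s)$ in the support defines an instance $(x,\nu)$, where $\nu$ is the law under $\Pr_{m,x,s}$ of the decision tree used by $V_{i,1}^{s,W}$. Put it in $\mathcal Y$ if $m_i=1$ and in $\mathcal N$ otherwise. A batch and fresh coins give a $(p,n)$-sample of this instance.

Apply Theorem~\ref{thm:sampling} to each batch and take a majority. By Hoeffding's inequality, this estimates $M_i$ from $(S,\mathcal Z)$ with error at most $e^{-r/18}$. Fano's inequality and $h_2(y)\le2\sqrt y$ give
\[
 H(M\mid S,\mathcal Z)\le2Ke^{-r/36}\le h/2.
\]
So the right side of~\eqref{eq:cost} is at least $h/2$. Substituting $p$, $n$, and $r=O(\log(2K/h))$ proves the claim.
\end{proof}

\begin{theorem}[Hidden-information--proof-length tradeoff]\label{thm:main}
Fix $q\ge1$, $0\le\beta<\alpha\le1$, and $0\le\gamma<1$, and let $\ell=\ell(q,1-\beta/\alpha)$. There is $c=c(q,\alpha,\beta,\gamma)>0$ such that every scheme with uniform $M$, $I(M;S)\le\gamma K$, and $w\le cK/\log A$ satisfies
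\[
 P\ge\frac{cK}{\log^2A}\,
 \min\Bigl\{t,\frac{K}{w\log A}\Bigr\}^{1/\ell}.
\]
\end{theorem}

\begin{proof}
The definition of $\ell$ makes $g=\alpha(1-\phi_q(\ell))-\beta$ positive. Since $h\ge(1-\gamma)K$, Theorem~\ref{thm:entropy} gives a constant $0<c_0\le1$ such that
\begin{equation}\label{eq:linear}
 2c_0K\le\frac{P\log^2A}{\kappa}+w\kappa^\ell\log A
 \qquad(1\le\kappa\le t^{1/\ell}).
\end{equation}
Put $c=c_0^2$ and $\kappa^\ell=\min\{t,c_0K/(w\log A)\}$, which is at least one. The second term of~\eqref{eq:linear} is at most $c_0K$. Thus $P\ge c_0K\kappa/\log^2A$, which implies the stated bound.
\end{proof}

\begin{corollary}[Fixed alphabet and constant relative radius]\label{cor:compare}
Under the hypotheses of Theorem~\ref{thm:main}, let $q\ge2$, fix $A$ and $\rho>0$, and assume $t\ge\rho P$. Then
\[
 P=\Omega\Bigl(\min\bigl\{K^{1+1/(\ell-1)},\,K(K/w)^{1/\ell}\bigr\}\Bigr).
\]
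In particular, $w=0$ gives $P=\Omega(K^{1+1/\lfloor(q-1)/\sigma\rfloor})$, and $w\le\sqrt K$ gives $P=\Omega(K^{1+\sigma/(2q)})$.
\end{corollary}

\begin{proof}
If the minimum in Theorem~\ref{thm:main} is $t$, then $P^{1-1/\ell}=\Omega(K)$. Otherwise the second bound holds. The special cases follow from~\eqref{eq:ell}, which also gives $\ell\le q/\sigma$.
\end{proof}

Both special cases have a strictly larger exponent than~\eqref{eq:Li}.

\section{Near-linear proofs and average-case soundness}\label{sec:near}

\begin{corollary}[Near-linear proofs]\label{cor:near}
Fix $A$, $\alpha>\beta$, and $c\ge0$, and suppose $P\le K(\log K)^c$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $M$ is uniform and $I(M;S)\le\gamma K$ for a fixed $\gamma<1$, then $q$, which may depend on $K$, satisfies
\[
 q=\Omega\Bigl(\frac{\log\min\{t,K/w\}}{\log\log K}\Bigr).
\]
\item If $q$ and $\rho>0$ are fixed, $w=0$, and $t\ge\rho P$, then
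\[
 H(M\mid S)=O\bigl(K^{1-1/\ell}(\log K)^{1+c(1-1/\ell)}\bigr).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), we may assume $q\le\log K$, since $t\le P$. Take $L=\lceil2q/\sigma\rceil$. Then $\phi_q(L)\le\sigma/2$, so Theorem~\ref{thm:entropy} applies with $g=(\alpha-\beta)/2$. It gives $K\le\Lambda(P/\kappa+w\kappa^L)$ with $1\le\Lambda\le(\log K)^{O(1)}$. Put $\kappa=2\Lambda(\log K)^c$. Either $t<\kappa^L$, or the inequality applies and gives $K/w\le2\Lambda\kappa^L$. In both cases $\min\{t,K/w\}\le(\log K)^{O(q)}$.

For (b), we may assume $h\ge1$. Use~\eqref{eq:general} with $L=\ell$ and $\kappa=t^{1/\ell}$.
\end{proof}

When soundness is averaged, the public information rate enters the exponent.

\begin{theorem}[Average-case soundness]\label{thm:average}
Keep~\eqref{eq:complete}, and replace the bound in~\eqref{eq:sound} by
\[
 \frac1K\sum_{i=1}^K\E\,\beta_i(M,X,S)\le\beta.
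\]
If $\beta<\alpha(1-\gamma)$, then Theorem~\ref{thm:main} holds with
$\ell=\ell\bigl(q,\,1-\beta/(\alpha(1-\gamma))\bigr)$.
\end{theorem}

\begin{proof}
Choose $\beta'$ with $\beta/(1-\gamma)<\beta'<\alpha(1-\phi_q(\ell))$, and put $\eps=1-\gamma-\beta/\beta'>0$. Choose $0<\delta<1/2$ with $2\delta+h_2(\delta)\le\eps/2$.

For each $s$, $i$, and claim $b$, apply Theorem~\ref{thm:sampling} to the branch $V_{i,b}^{s,W}$ with $L=\ell$ and soundness error $\beta'$. Here $\mathcal Y$ comes from the triples with $m_i=b$, and $\mathcal N$ from those with $m_i\ne b$ and $\beta_i(m,x,s)\le\beta'$. A collection $\mathcal Z$ of constantly many batches reduces each error to $\delta$.

Estimate $M_i$ by $b$ if the rule for $b$ is the only one that answers $\mathcal Y$, and declare an erasure otherwise. A wrong bit is output with probability at most $\delta$. An erasure has probability at most $\Pr[\beta_i>\beta']+2\delta$. Unless there is an erasure, the estimate and its error indicator determine $M_i$. Markov's inequality now gives
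\[
 H(M\mid S,\mathcal Z)\le K\bigl(\beta/\beta'+2\delta+h_2(\delta)\bigr)
 \le(1-\gamma-\eps/2)K.
\]
Hence $I(M;\mathcal Z\mid S)\ge\eps K/2$. Inequality~\eqref{eq:cost}, with constant $r$, gives~\eqref{eq:linear}. The rest of the proof of Theorem~\ref{thm:main} is unchanged.
\end{proof}

\section{Matching constructions}\label{sec:upper}

\begin{theorem}[Upper bounds]\label{thm:upper}
Fix $q,\alpha,\beta$ such that $\sigma$ is not critical, and let $\ell=\ell(q,\sigma)$. There is a constant $w_0$ for which the following schemes exist. Each has uniform $M$, constant $S$, a proof determined by $M$, nonadaptive branches, and $\log A=K^{o(1)}$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For $w_0\le w_1\le K$, a scheme with $w\le w_1$, radius $t=P$, and
$P\le K^{1+o(1)}(K/w_1)^{1/\ell}$.
\item For $t\ge1$, a scheme with constant $W$, radius $t$, and
$P\le O(t)+K^{1+o(1)}t^{1/\ell}$.
\end{enumerate}
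The $o(1)$ terms are uniform in $w_1$ and $t$.
\end{theorem}

\begin{proof}
Since $\phi_q(\ell-1)>\sigma$, there is an integer $w_0\ge1$ such that $\eps=2^{-w_0}$ satisfies
\begin{equation}\label{eq:slack}
 \phi_q(\ell-1)\bigl(1-(\ell+1)\eps\bigr)\ge\sigma .
\end{equation}
We construct perfectly complete branches that reject false claims with probability at least $\sigma$. Rejecting in addition with probability $1-\alpha$, independently, gives the parameters $(\alpha,\beta)$.

\emph{Encoding one block.} Let $L\in\{\ell-1,\ell\}$ and $1\le\lambda\le K$ be chosen below. Put $d=\lceil\sqrt{\log K}\rceil$ and $k=\lceil\lambda^{1/d}\rceil$. Take a field $\F$ with $dk/\eps<|\F|\le2dk/\eps$ and a set $H\subseteq\F$ of size $k$. Then $|\F|^d\le(4d/\eps)^d\lambda=K^{o(1)}\lambda$. A proof symbol is a univariate polynomial over $\F$ of degree less than $dk$, so it has $K^{o(1)}$ bits.

A block holds $k^{dL}\ge\lambda^L$ target bits, padded with zeros if necessary and indexed by $i=(i_1,\ldots,i_L)\in(H^d)^L$. Let $f:(\F^d)^L\to\F$ be its extension with individual degrees less than $k$. Layer $0$ has the constant polynomial $f(r)$ at each address $r\in(\F^d)^L$. For $1\le j\le L$, layer $j$ has the polynomial
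\[
 \zeta\longmapsto f(i_1,\ldots,i_{j-1},\,i_j+\zeta y,\,r_{j+1},\ldots,r_L)
\]
at address $(i_1,\ldots,i_j,y,r_{j+1},\ldots,r_L)$, where $y$ and the $r$'s range over $\F^d$. Each layer has at most $K^{o(1)}\lambda^{L+1}$ symbols.

\emph{The checks.} To test claim $b$ at $i$, take a uniform $r\in(\F^d)^L$ and independent uniform $c_1,\ldots,c_L\in\F\setminus\{0\}$. Use address $r$ in layer $0$ and direction $y=(r_j-i_j)/c_j$ in layer $j$. Let $g_j$ be the honest symbol at the selected address, and let $\tilde g_j$ be the received symbol. The checks are
\[
 \tilde g_j(c_j)=\tilde g_{j-1}(0)\quad(1\le j\le L),\qquad \tilde g_L(0)=b.
\]
They all hold for an honest proof and a true claim.

Fix a target and a corrupted word. The selected address in layer $j\ge1$ is independent of $c_j$. So the probability that $\tilde g_j\ne g_j$ but $\tilde g_j(c_j)=g_j(c_j)$ is at most $dk/(|\F|-1)\le\eps$. Suppose that no such coincidence occurs, that $\tilde g_0=g_0$, and that all checks hold. Induction then gives $\tilde g_j=g_j$ for every $j$, and hence $b=f(i)$. The two schemes differ in how they protect layer $0$.

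\emph{Scheme \textup{(a)}.} Use $n=\lfloor w_1/w_0\rfloor$ blocks, with $L=\ell$ and $\lambda=(K/n)^{1/\ell}$. Store only layers $1,\ldots,\ell$. The hidden selection consists of $r$, an independent uniformly random function $\chi:\F\to\bits^{w_0}$, and the value $\chi(f(r))$ for each block. Since $(r,\chi)$ is independent of $M$, we have $w\le nw_0\le w_1$.

Replace the first check by $\chi(\tilde g_1(c_1))=\chi(f(r))$. For any fixed corrupted word, the probability that this check holds while $\tilde g_1(c_1)\ne f(r)$ is at most $\eps$. The length is at most $nK^{o(1)}\lambda^{\ell+1}=K^{1+o(1)}\lambda$.

\emph{Scheme \textup{(b)}.} Use $L=\ell-1$ and store layers $0,\ldots,\ell-1$. In each block, repeat layer $0$ as few times as gives at least $t/\eps$ symbols. The branch chooses $r$ itself and uses a uniformly random copy. Then $\tilde g_0\ne g_0$ with probability at most $\eps$.

If $\ell=1$, take $\lambda=1$; each block is one bit and $P=O(Kt)$. Otherwise take $\lambda=\min\{t^{1/\ell},K^{1/(\ell-1)}\}$. There are $\lceil K/\lambda^{\ell-1}\rceil$ blocks, each with $O(t)+K^{o(1)}\lambda^\ell$ symbols. Either $\lambda^\ell=t$ or there is a single block, and the length bound follows in both cases.

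\emph{Using $q$ queries.} In either scheme, a false claim violates some check with probability at least $1-(\ell+1)\eps$. There are $\ell$ stored layers, and every check involves one stored layer or two consecutive ones. Independently choose at most $q$ layers from an optimal distribution for $\phi_q(\ell-1)$; if $\ell=1$, choose the only layer. Read the selected symbol in each chosen layer and perform all available checks. Every check is available with probability at least $\phi_q(\ell-1)$. By~\eqref{eq:slack}, the rejection probability is at least $\sigma$.
\end{proof}

\begin{corollary}[The optimal exponent]\label{cor:exact}
Fix $q,\alpha,\beta$ with $\sigma$ not critical, and fix $0\le\gamma<1$, $0<\theta<1$, and $0\le\tau\le1$. Consider families of schemes with uniform $M$ and
\[
 \log A=K^{o(1)},\qquad I(M;S)\le\gamma K,\qquad w\le K^\theta,\qquad t\ge K^\tau .
\]
Put $e_*=1+\min\{\tau,1-\theta\}/\ell$. Every such family has $P\ge K^{e_*-o(1)}$, and some family has $P\le K^{e_*+o(1)}$. If the radius condition is replaced by $t=P$, the same holds with $e_*=1+(1-\theta)/\ell$.
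\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:main} and~\ref{thm:upper}, padding the proof in scheme (a) to length at least $K$ if necessary. When $t=P$, Theorem~\ref{thm:main} first gives $t\ge K^{1-o(1)}$, so the hidden-information term attains the minimum.
\end{proof}

For $\ell\ge2$, a suitable $t=K^{\ell/(\ell-1)+o(1)}$ in scheme (b) gives $P=O(t)$, and hence a positive constant relative radius. We may also apply this scheme to only $h$ coordinates and let $S$ contain the others. Then $I(M;S)=K-h$ and $P=h^{\ell/(\ell-1)+o(1)}$. Thus, for noncritical $\sigma$, a small constant relative radius, and symbols of $K^{o(1)}$ bits, the exponent $1-1/\ell$ in Corollary~\ref{cor:near}(b) is attained.

\section{The binary two-query endpoint}\label{sec:binary}

Theorem~\ref{thm:upper} cannot hold for every fixed alphabet. To show this, we use the theorem of Kerenidis and de Wolf~\cite{KdW}: if every message bit of a code $\bits^d\to\bits^P$ can be recovered by two queries with probability at least $1/2+\eps$ despite any $\delta P$ errors, for fixed $\eps,\delta>0$, then $P=2^{\Omega(d)}$.

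\begin{theorem}[Two binary queries]\label{thm:binary}
In Li's model, let $A=2$ and $q=2$, with adaptive queries allowed. Fix $\rho>0$, $\beta<1$, and $\gamma<1$. If $M$ is uniform and $I(M;S)\le\gamma K$, then $P=2^{\Omega(K)}$.
\end{theorem}

\begin{proof}
By \cite[Corollary~3.2]{Li}, there are a value $s$ and $d=\Omega(K)$ coordinates on which the targets compatible with $s$ take all $2^d$ patterns. Choosing one proof for each pattern gives a code $\bits^d\to\bits^P$. Fix one of these coordinates and its branch for claim $1$. Call a codeword \emph{positive} if the corresponding bit is $1$, and \emph{negative} otherwise.

A \emph{literal} $u$ specifies a position and a value. Write $\bar u$ for its negation and $z(u)\in\bits$ for its truth value in $z$. Pad every decision tree to depth two, so that it has at most four leaves. The rejection probability of $z$ then has the form $\sum_{u,v}c(u,v)z(u)z(v)$, where $c$ is symmetric and nonnegative with total mass at most $4$. By perfect completeness, no pair with $c(u,v)>0$ is true in a positive codeword. Put
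\[
 D(u)=\sum_v\bigl(c(u,v)+c(\bar u,v)\bigr),
\]
so that $\sum_uD(u)\le8$. Call $u$ and its position \emph{heavy} if $D(u)>4/(\rho P)$, and \emph{light} otherwise. At most $\rho P$ positions are heavy.

Define a walk that stops at light literals. From a heavy $u$, it moves to $v$ with probability $c(\bar u,v)/D(u)$ and dies with the remaining probability. For such a move, truth of $v$ implies truth of $u$ in every positive codeword.

Let $n=\lceil64/\sigma\rceil$. Choose $(u,v)$ with probability $c(u,v)/4$, and do nothing with the remaining probability. Run independent walks of at most $n$ steps from $u$ and $v$. If both stop at light literals, query those two positions and \emph{signal} if both literals are true. This experiment never signals on a positive codeword. By induction and the symmetry of $c$, a walk arrives at a literal $v$ at any given step with probability at most $D(v)$. Each position is therefore queried with probability at most $16(n+1)/(\rho P)$.

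Now fix a negative codeword $x$. Let $g_j(u)$ be the probability that a walk from $u$ stops within $j$ steps at a light literal true in $x$. The sets $E_j=\{u:g_j(u)\ge n^{-j}\}$ increase with $j$. Choose $0\le j<n$ with $\sum_{u\in E_{j+1}\setminus E_j}D(u)\le8/n$.

Fix a positive codeword $y$ and form a word $z$ as follows. At each position, make a literal of $E_j$ true if there is one, and copy $y$ otherwise. Then $z$ agrees with $x$ at all light positions. By soundness, the pairs true in $z$ have $c$-mass at least $\sigma$.

A literal $u\notin E_j$ that is true in $z$ is heavy, is true in $y$, and has $\bar u\notin E_j$. Pairs of two such literals have mass zero. Consider the pairs of such a literal $u$ with some $v\in E_j$. Those with $\bar u\in E_{j+1}$ have total mass at most $8/n$. If $\bar u\notin E_{j+1}$, then
\[
 n^{-j-1}>g_{j+1}(\bar u)\ge\frac{n^{-j}}{D(u)}\sum_{v\in E_j}c(u,v),
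\]
so these pairs also have total mass at most $8/n$. Counting both orders, the pairs inside $E_j$ have mass at least $\sigma-32/n\ge\sigma/2$. The experiment thus signals on $x$ with probability at least $\eta=\sigma n^{-2n}/8$.

Decode $0$ after a signal. Otherwise decode $1$ with probability $1/2+\eta/4$, and $0$ with the remaining probability. This is correct with probability at least $1/2+\eta/4$ on every codeword. As in~\cite{KT}, the bound on query probabilities gives error tolerance: changing $\eta\rho P/(128(n+1))$ positions costs at most $\eta/8$. The theorem of Kerenidis and de Wolf now applies.
\end{proof}

When $\beta\ge2\rho$, the Hadamard code gives a scheme of this kind with $P=2^K$.

\section{Boundary examples, scope, and open directions}\label{sec:scope}

\subsection{What the hidden information must measure}

Some upper bound on $w$ is needed in Theorem~\ref{thm:main}, because $W=M$ permits a one-symbol proof. For randomized proofs, it is also necessary to count information about $X$.

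\begin{example}[One-time tags]
Let $W$ consist of independent uniform symbols $W_{i,b}\in\Sigma$, independent of $M$, and let $X_i=W_{i,M_i}$. The branch for $(i,b)$ accepts $z$ exactly when $z_i=W_{i,b}$. This scheme has $q=1$, $t=P=K$, $\alpha=1$, and $\beta=1/A$. Here $I(M;W)=0$, whereas $w=K\log A$.
\end{example}

\subsection{Parameter regimes and limitations}

Table~\ref{tab:regimes} separates the results by alphabet size.

\begin{table}[ht]
\centering\small
\begin{tabularx}{\textwidth}{@{}XXl@{}}
\toprule
Alphabet and tests & Selection and radius & Proof length\\
\midrule
Fixed alphabet & $w=o(K)$, any $t\ge1$ & $\Omega(K\min\{t,K/w\}^{1/\ell})$\\[2pt]
$\log A=K^{o(1)}$, noncritical $\sigma$ & $w\le K^\theta$, $0<\theta<1$, $t=P$ & optimum $K^{1+(1-\theta)/\ell+o(1)}$\\[2pt]
Binary, $q=2$ & Li's model & $2^{\Omega(K)}$\\
\bottomrule
\end{tabularx}
\caption{Uniform $M$ with $I(M;S)\le\gamma K$, for fixed $q$, $\alpha>\beta$, and $\gamma<1$.}
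\label{tab:regimes}
\end{table}

We do not prove that the exponent is optimal for fixed alphabets or at critical values of $\sigma$. Scheme (a) is shown to be sound only when the corruption is chosen without observing runs of the verifier. The lower bounds apply also to schemes that withstand stronger adversaries.

\subsection{Open directions}

\begin{enumerate}[leftmargin=2.1em]
\item \textbf{Fixed alphabets.} What is the optimal dependence on $w$ for constant $A$? In particular, does Theorem~\ref{thm:binary} have an analogue with hidden selection?
\item \textbf{Critical soundness.} The constructions need the slack in~\eqref{eq:slack}. Which exponent is correct when $\sigma=\phi_q(\ell-1)$?
\item \textbf{Observed runs.} How does the optimal length change if the adversary sees a bounded number of verifications first? An answer would interpolate between our model and that of~\cite{NR}.
\end{enumerate}

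\end{document}
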